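# A Characterization of Online Learning with Unbounded Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which regret guarantees are possible in online linear optimization when the domain may be unbounded and the permitted gradients vary with the learner's iterate. Anytime regret $F(u)\sqrt T$ is achievable, up to lower-order terms, if and only if some convex $\psi$ with $0\le\psi\le F$ satisfies
$$\langle g,\nabla^2\psi(w)^{-1}g\rangle\le\psi(w)\quad\text{for every gradient } g \text{ permitted at } w.$$
No constant is lost, and dual averaging with regularizer $\psi$ attains the bound. For dynamic regret with nested gradient sets, a martingale inequality characterizes the achievable bounds within a factor of 4. We then answer a question of Jacobsen and Cutkosky in the negative: their dynamic regret bound cannot be attained against all gradients satisfying $\|g_t\|\le G+L\|w_t\|$. The unavoidable loss is a factor $\Theta(T^{1/4})$, and we attain the optimal trade-off between static and dynamic regret in $O(d\log T)$ time per round. The lower bound already holds for scalar bilinear games.

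## 1 Online Learning

In online convex optimization, a learner picks points $w_1,w_2,\dots$ in a closed convex set $W\subseteq\mathbb R^d$, and an adversary answers each with a convex loss $\ell_t$. Most algorithms use only a subgradient $g_t\in\partial\ell_t(w_t)$ and control the linearized *regret*
$$R_T(u)=\sum_{t=1}^T\langle g_t,w_t-u\rangle .$$
This quantity bounds the excess loss over a comparator $u\in W$. It also bounds the duality gap in saddle-point problems. In changing environments the comparator is a sequence $\mathbf u=(u_1,\dots,u_T)$, which gives the *dynamic regret*
$$R_T(\mathbf u)=\sum_{t=1}^T\langle g_t,w_t-u_t\rangle .$$
In regression, bilinear games and problems with multiplicative noise, the size of $g_t$ depends on where the learner plays. We ask exactly which guarantees are possible in that situation.

For a fixed set of gradients there is a general theory. On bounded domains, mirror descent with a suitable regularizer is optimal up to logarithmic factors (Srebro et al., 2011), and Follow the Regularized Leader (FTRL) is optimal up to a constant (Gatmiry et al., 2025). Foster et al. (2015) study which comparator-dependent bounds are achievable. Exact constants for algorithms that do not know $T$ are known in special cases, notably two experts (Harvey et al., 2020) and unconstrained Lipschitz losses (Zhang et al., 2022).

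For gradients that depend on the iterate, the literature offers sufficient conditions. One family compares the gradients to a reference function or metric (Lu, 2019; Antonakopoulos et al., 2020; Zhou et al., 2020). Another is the *quadratically bounded* condition
$$\|g_t\|\le G+L\|w_t\|,\tag{1}$$
which Jacobsen and Cutkosky (2023), following Telgarsky (2022), showed to permit regret $\widetilde O(G\|u\|\sqrt T+L\|u\|^2\sqrt T)$. They call the linear problem under (1) QB-OLO. Cutkosky and Mhammedi (2024) need no prior gradient bound, but their guarantee involves the gradients actually received, and so depends on the learner's own trajectory.

Less is known about dynamic regret. Write $M=\max_t\|u_t\|$ and $P_T=\sum_{t=2}^T\|u_t-u_{t-1}\|$, and let
$$Q(M,P)=(G+LM)\sqrt{(M^2+MP)T}.$$
Under (1), projected gradient descent has regret $O(Q(M,P_T))$ when $M$ and $P_T$ are known (Zinkevich, 2003). Without that knowledge, $\widetilde O(Q(M,P_T))$ is possible for $L=0$ (Jacobsen and Cutkosky, 2022; Luo et al., 2022). Jacobsen and Cutkosky (2023) obtain it for quadratically bounded convex losses by querying each loss at many points, and ask whether it is attainable in QB-OLO. The quadratic regularizers involved are still cited as an obstacle to dynamic guarantees (Zhao et al., 2026).

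In Section 2 we give a necessary and sufficient condition for $\sqrt T$ regret under a general iterate-dependent gradient bound. It identifies the exact leading constant, and shows that dual averaging attains it. To our knowledge the exact statement is new even for a general fixed norm on a bounded domain. In Section 3 we characterize dynamic regret and settle the QB-OLO question. In Section 4 we show that the same obstruction separates saddle-point problems from minimization.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $W_r=\{w\in W:\|w\|\le r\}$ and $g_{1:t}=\sum_{s\le t}g_s$. Algorithms are deterministic, and the adversary sees $w_t$ before choosing $g_t$. Regret always means linearized regret.

## 2 Online Learning with Iterate-Dependent Gradient Bounds

We let both the size and the shape of the gradient set vary over the domain.

**Definition 2.1.** A *gradient bound* is a family of norms $(\|\cdot\|_w)_{w\in W}$ on $\mathbb R^d$ such that $(w,x)\mapsto\|x\|_w$ is continuous and $\|x\|_w\ge\gamma\|x\|$ for some $\gamma>0$. A vector $g$ is *permitted at $w$* if $\langle g,x\rangle\le\|x\|_w$ for all $x$. The adversary may choose any $g_t$ permitted at $w_t$.

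Lipschitz problems have a norm that does not depend on $w$. Condition (1) corresponds to $\|x\|_w=(G+L\|w\|)\|x\|$.

A locally bounded function $F:W\to[0,\infty)$ is an *achievable rate* if, for all $r,\varepsilon>0$, there are an algorithm and a constant $C$ that guarantee
$$R_T(u)\le(F(u)+\varepsilon)\sqrt T+C\qquad\text{for all }T\text{ and all }u\in W_r.\tag{2}$$
This is a weak requirement, which makes the lower bounds stronger. Theorem 2.4 below removes $r$, $\varepsilon$ and $C$ from the upper bounds. By the doubling trick, knowing $T$ improves a rate by at most a factor $2+\sqrt2$.

**Definition 2.2.** A *certificate* is a lower semicontinuous convex function $\psi:W\to[0,\infty)$ with the following property. Whenever $p,p+x\in W$, the function $f(s)=\psi(p+sx)$ satisfies
$$f(s)f''(s)\ge\|x\|_{p+sx}^2\qquad\text{for almost every }s\in(0,1).\tag{3}$$

At interior points where $\psi$ is twice continuously differentiable, (3) is the condition in the abstract. Our main result is proved in Appendix A.

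**Theorem 2.3.** *For any gradient bound, $F$ is an achievable rate if and only if there is a certificate $\psi\le F$. In that case Algorithm 1 satisfies (2) when run with $W'=W_r$ and any $\kappa>1$ close enough to $1$.*

> **Algorithm 1: Dual averaging** (Nesterov, 2009)
>
> **Input:** a certificate $\psi$, a closed convex set $W'\subseteq W$, and $\kappa\ge1$.
>
> In round $t$, set $\lambda_t=\kappa(2\sqrt t+\sqrt{t-1})/3$ and play
> $$w_t\in\arg\min_{w\in W'}\ \langle g_{1:t-1},w\rangle+\lambda_t\psi(w).$$

The constant $C$ in (2) accounts for narrow spikes in the gradient bound. Call the bound *$\kappa$-regular* if
$$\|x\|_p\le\kappa\int_0^1 2(1-s)\|x\|_{p+sx}\,ds\qquad\text{whenever }p,p+x\in W.\tag{4}$$

**Theorem 2.4.** *If the gradient bound is $\kappa$-regular and $\psi$ is a certificate, then Algorithm 1 with $W'=W$ guarantees*
$$R_T(u)\le\kappa\,\psi(u)\sqrt T\qquad\text{for all }T\text{ and all }u\in W.$$

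A fixed norm is $1$-regular. Hence, for Lipschitz problems in any norm, dual averaging attains every achievable rate exactly, at every $T$.

Every affine function $A$ satisfies
$$A(p)=\int_0^1 4(1-s)\operatorname{sign}(1-2s)A(p+sx)\,ds.$$
So (1) is $2$-regular. The same holds for any bound of the form $\|x\|_w=\sup_i|\langle b_i+B_iw,x\rangle|$, which is the form generated by families of quadratic losses or bilinear games.

Here is the idea behind Theorem 2.3. For the upper bound, the growth of the regularizer pays for the stability term at the current iterate. Cancellations of this kind appear in Negrea et al. (2021) and Jacobsen and Cutkosky (2022, 2023).

For the converse, we extract a regularizer from an arbitrary algorithm. Its worst-case regret $\rho_t(u)$ after $t$ rounds is convex in $u$. The adversary can direct its next gradient at either of two nearby comparators $p\pm y$, so approximately
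$$\rho_{t-1}(p)+\|y\|_p\le\tfrac12\big(\rho_t(p+y)+\rho_t(p-y)\big).$$
If $\rho_t$ were $\sqrt t\,\psi$ with $\psi$ smooth, expanding and optimizing the length of $y$ would give (3). The proof makes this rigorous by averaging $\rho_t/\sqrt t$ over logarithmic time.

**Remark 2.5.** If a constant rate $F\equiv D$ is achievable, then $D\psi$ takes values in $[0,D^2]$ and has second derivative at least $\|x\|_w^2$ in direction $x$. This is the infinitesimal form of relative Lipschitz continuity. That condition is therefore necessary for uniform $\sqrt T$ regret.

### 2.1 Example: Polynomial growth

For $c>0$, let $\omega_c$ solve $\omega\omega''=1$ with $\omega(0)=c$ and $\omega'(0)=0$. Then $\omega_c'=\sqrt{2\log(\omega_c/c)}$ and $\omega_c''\le1/c$, so
$$\omega_c(r)\le c+r\sqrt{2\log(1+r^2/(2c^2))}.$$
Since $\omega_c''$ decreases, $\omega_c'(r)/r\ge\omega_c''(r)$. Thus $G\omega_c(\|w\|)$ is a certificate for $G$-Lipschitz losses. It corresponds to the potential of Zhang et al. (2022), and $\min_c\omega_c(1)\approx1.307$ is the constant of Harvey et al. (2020).

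Certificates add, because
$$(f_1+f_2)(f_1''+f_2'')\ge\big(\sqrt{f_1f_1''}+\sqrt{f_2f_2''}\big)^2.$$
This explains the two-part regularizer of Jacobsen and Cutkosky (2023). It also gives the exact cost of any polynomial growth (proof in Appendix A.3).

**Proposition 2.6.** *Let $W=\mathbb R^d$ with $d\ge2$, and let $\|x\|_w=(G+L\|w\|^k)\|x\|$ with $G,L,k>0$. Put $c_k=((k+1)\min\{k,1\})^{-1/2}$. Then $G\omega_c(\|w\|)+c_kL\|w\|^{k+1}$ is a certificate, and every achievable rate satisfies*
$$\limsup_{\|u\|\to\infty}F(u)/\|u\|^{k+1}\ge c_kL.$$
*For $k=1$, a single algorithm guarantees $R_T(u)\le\sqrt{T/2}\,(G+L\|u\|)^2/L$ for all $T$ and $u$.*

In particular, the optimal coefficient of $L\|u\|^2\sqrt T$ in QB-OLO is $1/\sqrt2$.

## 3 Dynamic Regret

We now fix $T$ and consider an arbitrary target $B:W^T\to[0,\infty]$ that is finite somewhere. Static regret is the case where $B$ is infinite on non-constant sequences, so this section also covers rates other than $\sqrt T$.

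A *model* is a finite probability space with a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_T$ and a random sequence $\mathbf u\in W^T$. The first $\sigma$-algebra need not be trivial. Define
$$m_t=\mathbb E[u_t\mid\mathcal F_t],\qquad c_t=\min_{w\in W}\mathbb E\big[\|w-m_t\|_w\mid\mathcal F_{t-1}\big].$$
Thus $c_t$ is the cost of guessing the next conditional mean, measured in the norm at the guess. For a fixed norm and a static comparator, $\mathbb E\sum_tc_t$ is within a factor of two of the martingale variation studied by Mertens and Zamir (1977).

Call a gradient bound *ordered* if, for any two points, one of their two norms dominates the other. This includes every bound of the form $h(w)$ times a fixed norm. The function $h$ need not be convex, radial or monotone.

**Theorem 3.1.** *If some algorithm guarantees $R_T(\mathbf u)\le B(\mathbf u)$ for all $\mathbf u$, then*
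$$\mathbb E\sum_{t=1}^Tc_t\le\mathbb E\,B(\mathbf u)\qquad\text{for every model.}\tag{5}$$
*Conversely, suppose the gradient bound is ordered and (5) holds. Then there are convex regularizers $\psi_0,\dots,\psi_T$ with which, for any $\xi>0$, Algorithm 2 guarantees $R_T(\mathbf u)\le4B(\mathbf u)+\xi$ for all $\mathbf u$.*

> **Algorithm 2: FTRL with rounding**
>
> Write $\Lambda_t(\mathbf p)=\sum_{s\le t}\langle g_s,p_s\rangle$ and $V_t=\inf(\Lambda_t+4\psi_t)$. In round $t$:
>
> 1. Set $H_t=\Lambda_{t-1}+4\psi_t$ and $e_t=\inf H_t-V_{t-1}+\xi/T$.
> 2. Choose $\mathbf p\in W^T$ with $H_t(\mathbf p)\le\inf H_t+\xi/T$.
> 3. Among the points $w\in W$ with $\|w-p_t\|_w\le e_t/2$, play one whose norm $\|\cdot\|_w$ is smallest.

The algorithm moves from the regularized leader to the nearby point where the adversary is weakest. It treats a comparator sequence as a single vector, as in Jacobsen and Orabona (2024). The proof is in Appendix B.1.

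### 3.1 Example: Quadratically bounded gradients

Let $W=\mathbb R^d$ and assume (1). We first give an efficient algorithm with a parameter $a\ge1$ that trades static against dynamic regret. It combines three known devices: reward doubling (Streeter and McMahan, 2012), learning a scale separately from a direction (Cutkosky and Orabona, 2018), and adding iterates (Cutkosky, 2019).

> **Algorithm 3: Dynamic regret in QB-OLO**
>
> **Input:** $G,L,T$, $a\ge1$ and $\epsilon>0$. Set $\Gamma=5a\sqrt T$ and $J=\lceil\log_2T\rceil$.
>
> At the start of phase $k=0,1,\dots$, set $r_k=2^k\epsilon$, $h_k=G+2Lr_k$ and $Y=0$. For $0\le j\le J$, set $v^j=0\in\mathbb R^d$ and $\theta^j=0$. In each round of the phase:
>
> 1. Let $v=\sum_j\theta^jv^j$. Play $w_t=r_kv$ and set $\hat g=g_t/h_k$.
> 2. For each $j$, replace $\theta^j$ by the projection of $\theta^j-2^j\langle\hat g,v^j\rangle/\sqrt T$ onto $[0,1]$.
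> 3. For each $j$, replace $v^j$ by the projection of $v^j-a\hat g/\sqrt T$ onto the ball of radius $2^{-j}$.
> 4. Set $Y\leftarrow Y-\langle\hat g,v\rangle$. If $Y\ge8\Gamma$, end the phase.

**Theorem 3.2.** *Algorithm 3 takes $O(d\log T)$ time per round. For every $\mathbf u$, with $Z=\max\{M,\sqrt{MP_T}/a\}$, it guarantees*
$$R_T(\mathbf u)\le5a\sqrt T\,\Big[2\epsilon(G+2L\epsilon)+10GZ\log_2\!\big(2+20Z/\epsilon\big)+200LZ^2\Big].$$

The proof, in Appendix B.2, covers $L=0$ and $L>0$ together. From now on $L>0$.

Let $\mathcal R(M,P)$ denote an algorithm's worst-case regret against sequences with norms at most $M$ and path length at most $P$. With $\epsilon=G/L$, Theorem 3.2 gives
$$\mathcal R(M,P)\le O\Big(L\sqrt T\,\big(aM^2+MP/a\big)\Big)\qquad\text{for all }M\ge G/L.\tag{6}$$
Choosing $a$ in hindsight would recover $Q(M,P)$. The next theorem shows that no algorithm can imitate this choice.

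**Theorem 3.3.** *Let $M>0$, $r\ge2M$, $8M\le P\le2MT$ and $MP\le(G/L)^2T$. In every dimension, every algorithm satisfies*
$$\mathcal R(r,0)+\mathcal R(M,P)\ge\tfrac1{48}\,Lr\sqrt{MPT}.$$

To compete with a fixed point of norm $r$, the learner must be willing to move out to distance about $r$. Gradients of size $Lr$ are permitted there, and a small moving comparator can profit from them.

The restriction on $MP$ is natural. Beyond it, $Q(M,P)$ exceeds the bound $GMT$ obtained by always playing zero.

**Corollary 3.4.**

1. *Suppose $a\ge1$ and $\mathcal R(r,0)\le aLr^2\sqrt T$ for all $r\ge G/L$. If $M\ge G/L$, $P\ge(192a)^2M$ and $MP\le(G/L)^2T$, then*
$$\mathcal R(M,P)\ge\frac{L\sqrt T\,MP}{96^2\,a}.$$
2. *For $T\ge16$, with absolute implied constants,*
$$\inf_{\text{algorithms}}\ \ \sup_{M\ge G/L,\ 0\le P\le2MT}\ \frac{\mathcal R(M,P)}{Q(M,P)}=\Theta(T^{1/4}).$$

Both results are proved in Appendix B.3. Part 1 shows that the trade-off (6) is optimal up to constants, and part 2 answers the question of Jacobsen and Cutkosky (2023). For a concrete case, take $M=G/L$ and $P=M\sqrt T$. Every algorithm with order-optimal static regret then has dynamic regret linear in $T$, although $Q(M,P)$ grows only as $T^{3/4}$.

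## 4 Unconstrained Saddle-point Optimization

Let $\mathcal L_t(x,y)$ be convex-concave functions. Put $w_t=(x_t,y_t)$ and $g_t=(\nabla_x\mathcal L_t,-\nabla_y\mathcal L_t)(w_t)$. For comparators $u_t=(x_t^*,y_t^*)$, convexity and concavity give
$$\mathrm{Gap}_T(\mathbf u):=\sum_{t=1}^T\big[\mathcal L_t(x_t,y_t^*)-\mathcal L_t(x_t^*,y_t)\big]\le R_T(\mathbf u).$$
All of our upper bounds therefore apply to the gap. For a fixed game with a $\kappa$-regular gradient bound, the averaged iterates of Algorithm 1 have gap at most $\kappa\psi(u)/\sqrt T$ against every $u$.

In minimization, access to the whole loss function avoids the obstruction of Theorem 3.3 (Jacobsen and Cutkosky, 2023). In games it does not.

**Theorem 4.1.** *Let $r,M,P$ be as in Theorem 3.3. There is a random sequence of scalar bilinear games, independent of the players' moves, whose gradients satisfy (1). There is also a random sequence $\mathbf z$ in $[-M,M]$ with path length at most $P$. Every algorithm, even one that observes all of $\mathcal L_t$ after round $t$, satisfies*
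$$\mathbb E\,\mathrm{Gap}_T\big((r,0)\big)+\mathbb E\,\mathrm{Gap}_T\big((0,\mathbf z)\big)\ge\tfrac1{24}\,Lr\sqrt{MPT}.$$

*Proof.* Take the signs $\sigma_t$, steps $\delta_t$ and sequence $\mathbf z$ of Lemma B.1, and set
$$\mathcal L_t(x,y)=L\sigma_txy-\tfrac12L\delta_tx.$$
Since $L\delta_t\le G$, condition (1) holds. Round $t$ contributes
$$\tfrac12L\delta_tr-L\delta_tx_t+L\sigma_tz_tx_t-L\sigma_try_t$$
to the sum of the two gaps. The first $t-1$ signs determine $x_t$, $y_t$ and $\delta_t$. Given these signs, $\sigma_t$ has mean zero and $\sigma_tz_t$ has mean $\delta_t$. The expected sum is therefore exactly $\frac12Lr\,\mathbb E\sum_t\delta_t$, and Lemma B.1 finishes the proof. ∎

## 5 Conclusion

A single differential inequality determines which $\sqrt T$ guarantees are possible under iterate-dependent gradient bounds, and dual averaging attains them. For ordered bounds, a martingale inequality plays the same role for dynamic regret. Under quadratically bounded gradients, static and dynamic regret obey a polynomial trade-off, which also holds in games.

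Three questions remain open. Our bounds are worst-case, and we have not characterized bounds that adapt to the observed gradient sizes. We have no finite-horizon characterization for general unordered bounds. Finally, we give no efficient procedure for finding the best certificate in an arbitrary geometry.

## A Proofs for Section 2 (Online Learning with Iterate-Dependent Gradient Bounds)

We use a standard fact about convex functions on an interval. The distributional second derivative is a nonnegative measure, and its absolutely continuous part has density $f''$.

### A.1 Proof of Theorem 2.4 and of sufficiency in Theorem 2.3

Let $\mu_t=\kappa\sqrt t$, and define
$$H_t(w)=\langle g_{1:t-1},w\rangle+\lambda_t\psi(w),\qquad V_t=\inf_{w\in W'}\ \langle g_{1:t},w\rangle+\mu_t\psi(w).$$

**The iterates exist.** Along a unit-speed ray in $W$ we have $ff''\ge\gamma^2$. If $f'$ were bounded above, then $f(s)=O(1+s)$, so $f''$ would not be integrable at infinity. This is a contradiction, so $H_t\to\infty$ along every ray. Its sublevel sets are closed, convex and contain no ray, so they are compact.

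**One round.** Fix $m\in W'$, and put $p=w_t$, $x=m-p$ and $f(s)=\psi(p+sx)$. The convex function $s\mapsto H_t(p+sx)$ on $[0,1]$ is minimized at $0$. Hence
$$H_t(m)-H_t(p)\ge\lambda_t\int_0^1(1-s)f''(s)\,ds.$$
Also $H_t(p)\ge V_{t-1}+(\lambda_t-\mu_{t-1})f(0)$ and $\langle g_t,x\rangle\ge-\|x\|_p$. Together these give
$$\langle g_{1:t},m\rangle+\mu_t\psi(m)\ge V_{t-1}+\langle g_t,w_t\rangle+\Delta_t(m),$$
where
$$\Delta_t(m)=\lambda_t\int_0^1(1-s)f''\,ds+(\lambda_t-\mu_{t-1})f(0)+(\mu_t-\lambda_t)f(1)-\|x\|_p.$$
Take the infimum over $m$, sum over $t$, and use $V_0=0$. For $u\in W'$ we obtain
$$R_T(u)\le\mu_T\psi(u)-\sum_{t=1}^T\inf_{m\in W'}\Delta_t(m).\tag{7}$$
This holds for any positive $\lambda_t\in[\mu_{t-1},\mu_t]$.

**Using the certificate.** Let $b=2(\mu_t-\mu_{t-1})$. The choice of $\lambda_t$ in Algorithm 1 gives
$$\lambda_t-\mu_{t-1}=b/3,\qquad\mu_t-\lambda_t=b/6,\qquad\lambda_tb\ge\mu_t^2-\mu_{t-1}^2=\kappa^2.$$
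Convexity gives $\int_0^1(1-s)f\,ds\le f(0)/3+f(1)/6$. By the AM–GM inequality and (3),
$$\Delta_t(m)+\|x\|_p\ge\int_0^1(1-s)(\lambda_tf''+bf)\,ds\ge\kappa\int_0^12(1-s)\|x\|_{p+sx}\,ds.$$
So $\Delta_t(m)\ge0$ whenever (4) holds for the pair $(p,x)$. With (7), this proves Theorem 2.4.

**Arbitrary gradient bounds.** Let $W'=W_r$ and $\kappa>1$. By uniform continuity, there is $\sigma>0$ such that (4) holds on $W_r$ whenever $\|x\|\le\sigma$.

Choose $A$ so that $\psi\le A$ and $\|x\|_p\le A$ for all $p,p+x\in W_r$. If $\|x\|>\sigma$, then $f''\ge\gamma^2\sigma^2/A$, and so
$$\Delta_t(m)\ge\lambda_t\gamma^2\sigma^2/(2A)-A.$$
Thus $\inf\Delta_t\ge-A$ in every round, and $\inf\Delta_t\ge0$ after a fixed number of rounds. Now (7) gives $R_T(u)\le\kappa\psi(u)\sqrt T+C$, which implies (2) once $(\kappa-1)A\le\varepsilon$. ∎

### A.2 Proof of necessity in Theorem 2.3

**Step 1: a form of (3) that passes to limits.** Let $f\ge0$ be convex. Suppose that for every $\alpha>0$ and every smooth $\varphi\ge0$ with compact support in $(0,1)$,
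$$\int f\cdot(\alpha\varphi''+\varphi/\alpha)\,ds\ge2\int\|x\|_{p+sx}\,\varphi\,ds.\tag{8}$$
This is an inequality between measures. Taking densities gives $\alpha f''+f/\alpha\ge2\|x\|_{p+sx}$ almost everywhere, simultaneously for all rational $\alpha>0$. Minimizing over $\alpha$ gives (3).

Below we take pointwise limits along a free ultrafilter. Uniformly bounded convex functions on $[0,1]$ share a Lipschitz constant on the support of $\varphi$. Such limits are therefore uniform there, and they preserve (8).

**Step 2: the worst-case regret function.** Fix $r$, $\varepsilon$ and an algorithm satisfying (2). For $u\in W_r$, let $\rho_n(u)$ be the supremum of $R_n(u)$ over all permitted histories of length $n$. It is convex, being a supremum of affine functions. Zero gradients are permitted, so
$$0\le\rho_n\le(F+\varepsilon)\sqrt n+C.$$

Let $q\pm y\in W_r$. Take a history of length $n-1$, and let $w$ be the next iterate. For each sign, some permitted gradient attains $\langle g,w-(q\pm y)\rangle=\|w-(q\pm y)\|_w$. Hence
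$$R_{n-1}(q\pm y)+\|w-(q\pm y)\|_w\le\rho_n(q\pm y).$$
Average the two inequalities. The regrets average to $R_{n-1}(q)$, and the norms average to at least $\max\{\|y\|_w,\|w-q\|_w\}$. There are two cases.

- If $\|w-q\|\ge\sqrt{\|y\|}$, this maximum is at least $\gamma\sqrt{\|y\|}$, which is at least $\|y\|_q$ for small $y$.
- Otherwise, uniform continuity on $W_{r+1}$ gives $\|y\|_w\ge(1-o(1))\|y\|_q$.

Take the supremum over histories. As $y\to0$, uniformly in $q$ and $n$,
$$\rho_{n-1}(q)+(1-o(1))\|y\|_q\le\tfrac12\big(\rho_n(q+y)+\rho_n(q-y)\big).\tag{9}$$

**Step 3: averaging over logarithmic time.** For $N\ge2$, define
$$\psi^N=\frac1{\log N}\sum_{n=1}^N\frac{\rho_n}{n^{3/2}}.$$
These functions are convex, nonnegative and uniformly bounded on $W_r$, and $\limsup_N\psi^N\le F+\varepsilon$.

Fix a segment $p+sx$ in $W_r$, together with $\alpha$ and $\varphi$. Put
$$f_n(s)=\rho_n(p+sx),\qquad I_n=\int f_n\varphi\,ds,\qquad S=\int\|x\|_{p+sx}\,\varphi\,ds.$$
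For large $n$, apply (9) with $q=p+sx$ and $y=\alpha x/\sqrt n$, and integrate against $\varphi$. Move the shifts onto $\varphi$ and expand it by Taylor's theorem. The remainder in the symmetric difference is $O(n^{-2})$ and $f_n=O(\sqrt n)$, so
$$\frac{\alpha(S-o(1))}{\sqrt n}\le I_n-I_{n-1}+\frac{\alpha^2}{2n}\int f_n\varphi''\,ds.\tag{10}$$
Since $I_0=0$ and $0\le I_n=O(\sqrt n)$, summation by parts gives
$$\sum_{n=1}^N\frac{I_n-I_{n-1}}{\sqrt n}\le\sum_{n=1}^N\frac{I_n}{2n^{3/2}}+O(1).$$
Multiply (10) by $n^{-1/2}$, sum up to $N$, and divide by $\log N$. The finitely many small $n$ contribute $o(1)$. Therefore
$$\alpha S-o(1)\le\frac12\int\psi^N(p+sx)\,(\varphi+\alpha^2\varphi'')\,ds.$$
The ultrafilter limit of $\psi^N$ is thus convex, lies between $0$ and $F+\varepsilon$, and satisfies (8) on every segment of $W_r$.

**Step 4: the whole domain.** Take $r=j$ and $\varepsilon=1/j$, and pass to the ultrafilter limit in $j$. This gives a convex $\psi$ on $W$ with $0\le\psi\le F$ that satisfies (8) on every segment.

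It remains to make $\psi$ lower semicontinuous. For $w_0$ in the relative interior of $W$, its closure is
$$\bar\psi(w)=\lim_{\lambda\downarrow0}\psi((1-\lambda)w+\lambda w_0)$$
by Theorem 7.5 of Rockafellar (1970). Apply (8) to segments contracted towards $w_0$. Dominated convergence and continuity of the norms give (8) for $\bar\psi$. By Step 1, $\bar\psi\le F$ is a certificate. ∎

### A.3 Proof of Proposition 2.6

Away from the origin, the smallest Hessian eigenvalue of $c_kL\|w\|^{k+1}$ is $c_kL(k+1)\min\{k,1\}\|w\|^{k-1}$. Its product with the function is $L^2\|w\|^{2k}$. Additivity gives the stated certificate.

For the lower bound, suppose a certificate satisfies $\psi(w)\le\beta L\|w\|^{k+1}$ for $\|w\|\ge r_0$. In that region, along unit-speed lines,
$$f''\ge L\|w\|^{k-1}/\beta.$$
Integrating twice along a ray gives $\beta\ge1/(\beta k(k+1))$. This settles $k\le1$.

For $k>1$, start at a point $p_0$ of norm $r_0$. Given $p_n$, choose a unit vector $y\perp p_n$. One of the points $p_n\pm y$, which we call $p_{n+1}$, satisfies
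$$\psi(p_{n+1})\ge\psi(p_n)+L\|p_n\|^{k-1}/(2\beta).$$
Since $\|p_n\|^2=r_0^2+n$, summing gives
$$\psi(p_n)\ge(1-o(1))\frac{L\|p_n\|^{k+1}}{\beta(k+1)}.$$
Hence $\beta\ge c_k$ in both cases, and Theorem 2.3 transfers this to achievable rates.

For the last claim, use (7) with $W'=\mathbb R^d$, $\lambda_t=\mu_t=\sqrt t$ and $\psi(w)=(G+L\|w\|)^2/(\sqrt2L)$. Here $f''\ge\sqrt2L\|x\|^2$. Writing $h=G+L\|p\|$,
$$\Delta_t(m)\ge\frac{\sqrt t\,L\|x\|^2}{\sqrt2}+\frac{(\sqrt t-\sqrt{t-1})h^2}{\sqrt2L}-h\|x\|\ge0,$$
by the AM–GM inequality and $2\sqrt t(\sqrt t-\sqrt{t-1})\ge1$. ∎

## B Proofs for Section 3 (Dynamic Regret)

### B.1 Proof of Theorem 3.1

**Necessity.** Given a model, let $g_t$ be a permitted vector, chosen as a function of $(w_t,m_t)$, with $\langle g_t,w_t-m_t\rangle=\|w_t-m_t\|_{w_t}$. By induction, $w_t$ is $\mathcal F_{t-1}$-measurable and $g_t$ is $\mathcal F_t$-measurable. Therefore
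$$\mathbb E\langle g_t,w_t-u_t\rangle=\mathbb E\|w_t-m_t\|_{w_t}\ge\mathbb E\,c_t.$$
Summing over $t$ gives (5).

**The regularizers.** Assume (5), and define
$$\psi_t(\mathbf p)=\inf\Big\{\mathbb E\Big[B(\mathbf u)-\sum_{s>t}c_s\Big]:\text{ models with }\mathbb E\,\mathbf u=\mathbf p\Big\}.$$
Then $0\le\psi_0\le\dots\le\psi_T\le B$.

Take two models with means $\mathbf p$ and $\mathbf q$, and choose between them with probabilities $1-\lambda$ and $\lambda$. Revealing the choice at time $0$ shows that $\psi_t$ is convex.

Alternatively, reveal nothing before time $t$. From time $t$ on, reveal the choice and follow the chosen model's filtration. The costs $c_s$ for $s>t$ are unchanged, and Jensen's inequality bounds $c_t$ from below. This gives
$$\psi_{t-1}\big((1-\lambda)\mathbf p+\lambda\mathbf q\big)+\min_{v\in W}\big[(1-\lambda)\|v-p_t\|_v+\lambda\|v-q_t\|_v\big]\le(1-\lambda)\psi_t(\mathbf p)+\lambda\psi_t(\mathbf q).\tag{11}$$

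**One round.** We show by induction that
$$V_t\ge V_{t-1}+\langle g_t,w_t\rangle-\xi/T.\tag{12}$$
Note that $V_0\ge0$. If $V_{t-1}$ is finite, then $V_{t-1}\le\inf H_t<\infty$, so $e:=e_t>0$.

The set $\mathcal N=\{w\in W:\|w-p_t\|_w\le e/2\}$ is nonempty and compact. Because the norms are ordered, a point of $\mathcal N$ minimizing the average of $\|\cdot\|_w$ over the unit sphere has the smallest norm. So $w_t$ exists.

Fix $\mathbf q$ with $H_t(\mathbf q)<\infty$, and set
$$D=H_t(\mathbf q)-\inf H_t\ge0,\qquad\lambda=\frac e{2e+D}\le\frac12.$$
Multiply (11) by $4$ and add $\Lambda_{t-1}((1-\lambda)\mathbf p+\lambda\mathbf q)$ to both sides. The minimizer $v$ in (11) then satisfies
$$4(1-\lambda)\|v-p_t\|_v+4\lambda\|v-q_t\|_v\le(1-\lambda)H_t(\mathbf p)+\lambda H_t(\mathbf q)-V_{t-1}\le e+\lambda D.$$
The right side equals both $2e(1-\lambda)$ and $2\lambda(e+D)$.

The first expression shows that $v\in\mathcal N$, so $\|\cdot\|_{w_t}\le\|\cdot\|_v$. The second, with $\lambda\le1-\lambda$ and the triangle inequality, gives $\|p_t-q_t\|_v\le(e+D)/2$. Hence
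$$\langle g_t,w_t-q_t\rangle\le\|w_t-p_t\|_{w_t}+\|p_t-q_t\|_v\le e+D.$$
It follows that
$$\Lambda_t(\mathbf q)+4\psi_t(\mathbf q)\ge H_t(\mathbf q)+\langle g_t,w_t\rangle-e-D=V_{t-1}+\langle g_t,w_t\rangle-\xi/T.$$
This proves (12). Summing (12) and using $V_T\le\Lambda_T(\mathbf u)+4B(\mathbf u)$ proves the theorem. ∎

### B.2 Proof of Theorem 3.2

**One phase.** We have $\|v\|\le2$, so $\|\hat g\|\le1$. We claim that, summing over the rounds of a phase,
$$\sum_t\langle\hat g_t,v_t-u_t\rangle\le\Gamma\qquad\text{whenever }M\le1\text{ and }MP_T\le a^2.\tag{13}$$

Projected gradient descent on a ball of radius $D\ge M$, started at zero with step $\eta$, has regret at most
$$\frac1{2\eta}\sum_t\big(\|v^j_t-u_t\|^2-\|v^j_{t+1}-u_t\|^2\big)+\frac{\eta T}2\le\frac{M^2+2DP_T}{2\eta}+\frac{\eta T}2.$$
The second inequality follows by expanding the squares and summing by parts. Similarly, $\theta^j$ receives gradients of size at most $2^{-j}$, so its regret against either $0$ or $1$ is at most $2^{-j}\sqrt T$. These scalar regrets sum to at most $2\sqrt T$.

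If $M\le2^{-J}$, compare every $\theta^j$ to $0$. The total regret is at most $2\sqrt T+1\le\Gamma$.

Otherwise choose $j$ with $M\le2^{-j}<2M$. Compare $\theta^j$ to $1$ and all other scalars to $0$. With $\eta=a/\sqrt T$, the total regret is at most
$$2\sqrt T+\frac{(1+4a^2)\sqrt T}{2a}+\frac{a\sqrt T}2\le\Gamma.$$
This proves (13).

**All phases.** Let $K$ be the last phase, let $Y_k$ be the final value of $Y$ in phase $k$, and put $b_k=r_kh_k$. One round changes $Y$ by at most $2\le\Gamma$, so $Y_k\le9\Gamma$. Also $Y_k\ge8\Gamma$ for $k<K$, and $Y_K\ge-\Gamma$ by (13).

Since $b_{k+1}\le4b_k$, the learner's total reward satisfies
$$-\sum_t\langle g_t,w_t\rangle=\sum_kb_kY_k\ge\Gamma b_K-2\Gamma b_0.$$
The last term is needed only when $K=0$.

If $Z>0$, then $\mathbf u/Z$ satisfies the condition in (13). So the comparator's reward in phase $k$ is at most $Zh_k(Y_k+\Gamma)\le10\Gamma Zh_k$. This also holds when $Z=0$. Using $\sum_{k\le K}h_k\le G(K+1)+4Lr_K$, we get
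$$\frac{R_T(\mathbf u)}\Gamma\le2b_0+G\big[10Z(K+1)-2^K\epsilon\big]+L\big[40Zr_K-2r_K^2\big].$$
The second bracket is at most $200Z^2$. For the first, use $K\le\log_2y+2^K/y$ with $y=1+10Z/\epsilon$. This bounds it by $10Z\log_2(2+20Z/\epsilon)$. ∎

### B.3 Proofs of Theorem 3.3 and Corollary 3.4

**Lemma B.1.** *Let $0<8M\le P\le2MT$. Let $\sigma_1,\dots,\sigma_T$ be independent uniform signs with natural filtration $(\mathcal F_t)$. There are a random sequence $\mathbf z$ in $[-M,M]$ with path length at most $P$, and $\mathcal F_{t-1}$-measurable $\delta_t\in[0,\sqrt{MP/T}]$, such that*
$$\mathbb E[z_t\mid\mathcal F_t]=\mathbb E[z_t\mid\mathcal F_{t-1}]+\sigma_t\delta_t,\qquad\mathbb E\sum_t\delta_t\ge\tfrac1{12}\sqrt{MPT}.$$

*Proof.* Let $n=\lceil\sqrt{2MT/P}\rceil$, so that $n\le2\sqrt{2MT/P}\le\sqrt T$. Split time into blocks of $n^2$ rounds. The complete blocks cover at least $T/2$ rounds.

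In each complete block, run a walk from $0$ with steps $\sigma_t\delta_t$. Here $\delta_t=M/n$ until the walk reaches $\pm M$, and $\delta_t=0$ afterwards. Throughout the block, let $z_t$ be the walk's final value. In any remaining rounds, keep $z_t$ unchanged and set $\delta_t=0$.

The walk is a martingale, which gives the stated identity. The path length is at most $2MT/n^2\le P$, and $M/n\le\sqrt{MP/T}$.

Let $\tau$ be the number of nonzero steps in a block, and let $\pi$ be the probability of reaching $\pm M$. Clearly $\mathbb E\tau\ge n^2(1-\pi)$. The final value has second moment $(M/n)^2\,\mathbb E\tau\ge M^2\pi$, so also $\mathbb E\tau\ge n^2\pi$. Hence $\mathbb E\tau\ge n^2/2$, and
$$\mathbb E\sum_t\delta_t\ge\frac{MT}{4n}\ge\frac{\sqrt{MPT}}{8\sqrt2}\ge\frac{\sqrt{MPT}}{12}.\qquad∎$$

**Proof of Theorem 3.3.** Let $B(\mathbf u)$ be the algorithm's worst-case regret against $\mathbf u$. It is nonnegative and convex. Along the first coordinate axis, consider the model $u_t=(r+z_t)/2$. By convexity,
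$$B(\mathbf u)\le\tfrac12\mathcal R(r,0)+\tfrac12\mathcal R(M,P).$$
In this model $m_t=p_t+\sigma_t\delta_t/2$, where $p_t$ is $\mathcal F_{t-1}$-measurable and $\|p_t\|\ge(r-M)/2\ge r/4$.

For any $w$, the conditional mean of $\|w-m_t\|$ is at least $\max\{\|w-p_t\|,\delta_t/2\}$. Since $L\delta_t\le G$,
$$c_t\ge\min_w\Big[G\|w-p_t\|+\tfrac12L\delta_t\|w\|\Big]\ge\tfrac12L\delta_t\|p_t\|\ge\tfrac18Lr\delta_t.$$
Now (5) and Lemma B.1 give the theorem. ∎

**Proof of Corollary 3.4.** For part 1, the hypotheses give $8M\le P\le MT$ and $r:=\sqrt{MP}/(96a)\ge2M$. By Theorem 3.3,
$$\mathcal R(M,P)\ge\tfrac1{48}Lr\sqrt{MPT}-aLr^2\sqrt T=\frac{L\sqrt T\,MP}{96^2\,a}.$$

For the lower bound in part 2, take $M=G/L$, $P=MT$ and $r=MT^{1/4}$. Both $Q(r,0)$ and $Q(M,P)$ are at most $3LM^2T$, whereas Theorem 3.3 gives
$$\mathcal R(r,0)+\mathcal R(M,P)\ge LM^2T^{5/4}/48.$$

For the upper bound, (6) gives $\mathcal R(M,P)/Q(M,P)=O\big(a+\sqrt{P/M}/a\big)$. Since $P\le2MT$, the choice $a=T^{1/4}$ makes this $O(T^{1/4})$. ∎
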